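\documentclass[fleqn,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\noindent{\bf Proof}.\ }{\hfill$\Box$\par\medskip}

\newcommand{\mR}{\mathbb R}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\hu}{\widehat u}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\textbf{\Large Sobolev gradients with an optimized weight: the sharp order of approximation of an anisotropic Newton step}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The gradient method of Novruzi and Protas chooses a piecewise constant scalar weight in the $H^1$ inner product so as to bring the gradient step as close as possible to Newton's step. We determine how close this can be. We work on a uniform grid of $N$ cells in a cube of dimension $d\ge2$. The Hessian is a second-order elliptic form whose Lipschitz principal coefficient is anisotropic at some point. For a set of $C^2$ Newton steps which is open and dense in the $C^1$ norm, we prove that the $H^1$ distance between the two steps is at least $cN^{-1/(2d)}$, for all weights and step sizes. If the zeroth-order coefficient of the Hessian is a positive constant, we construct weights which attain this order for every $C^2$ Newton step. The sharp order is thus the square root of the mesh size, and the number of weights needed for a given accuracy is of the order of the square of the number of unknowns sufficient for a finite-element Newton step. In the plane, piecewise polynomial weights of any fixed degree on quasi-uniform meshes do not improve the order. These results concern a single step. For a quadratic model problem with constant anisotropic coefficients we also find one smooth initial guess from which, for every $N$, no sequence of weights and step sizes has a better asymptotic rate than the Chebyshev iteration with a constant weight.
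\end{abstract}

\tableofcontents

\section{Introduction}

We study how well Newton's method can be imitated by a gradient method whose inner product contains an adjustable scalar weight. Let $\Omega=(0,1)^d$ with $d\ge2$, and let $e$ be an energy on $H=H^1_0(\Omega)$ with minimizer $\hu$. At an iterate $u$, Newton's step $h\in H$ and the Sobolev gradient $g=g(\lambda)\in H$ with weight $\lambda>0$ are given by
\begin{equation}\label{e:steps}
e''(u;h,\varphi)=e'(u;\varphi),\qquad
(g,\varphi)_\lambda:=\int_\Omega\lambda\nabla g\cdot\nabla\varphi+g\varphi\,dx=e'(u;\varphi),
\end{equation}
for all $\varphi\in H$. Novruzi and Protas \cite{NP} proposed the update $\widetilde u=u-\kappa g(\lambda)$, in which $\lambda$ is constant on each of $N$ cells and minimizes the distance from $\kappa g(\lambda)$ to $h$ in the norm of $e''(u)$. Under the usual hypotheses for Newton's method, and when the optimal weight is positive and finite, they obtained the estimate
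\begin{equation}\label{e:NP}
\|P_u(\widetilde u-\hu)\|_H\le C\|u-\hu\|_H^2,
\end{equation}
where $P_u$ projects onto a subspace of dimension at most $N$ generated by the method \cite[Theorem 3.4]{NP}. For the whole error they give a linear estimate in which $N$ does not appear.

The new iterate differs from Newton's iterate by $h-\kappa g(\lambda)$. Hence the extent to which $P_u$ can be removed from \eqref{e:NP} is measured by
\begin{equation}\label{e:DN}
D_N(h)=\inf\{\|\kappa g(\lambda)-h\|_H:\ \lambda\in\Lambda_N^+,\ \kappa>0\}.
\end{equation}
Here $N$ is a $d$-th power, and $\Lambda_N^+$ consists of the positive functions which are constant on each cell of the uniform grid of size $N^{-1/d}$. We consider Hessians which correspond to an operator $-\nabla\cdot(A\nabla)+q$, with $A$ Lipschitz and uniformly elliptic. If $A$ is scalar and $q$ is a positive constant, then sampling $A$ on the grid gives $D_N(h)=O(N^{-1/d})$. If $A$ is anisotropic there is no such obvious choice, and it is not even evident that $D_N(h)\to0$.

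Our main result is that in the anisotropic case
\begin{equation}\label{e:main}
c(h)\,N^{-1/(2d)}\le D_N(h)\le C\,N^{-1/(2d)}\|h\|_{C^2}.
\end{equation}
The lower bound holds for a $C^1$-open and $C^1$-dense set of $C^2$ steps $h$, which contains smooth compactly supported functions (Theorem \ref{th:lower}). It needs no bound on the contrast of the weight. The upper bound holds for every $C^2$ step, provided that $q$ is a positive constant (Theorem \ref{th:upper}). The weights which attain it are very large on thin layers along level sets of $h$. For $d=2$ the lower bound extends to piecewise polynomial weights of fixed degree on quasi-uniform meshes (Theorem \ref{th:poly}). We complement these one-step results with a lower bound for any number of steps, for a quadratic energy with constant coefficients (Theorem \ref{th:many}).

The choice of the metric is a central theme of the theory of Sobolev gradients \cite{Neu,KN,HHP}, and a space-dependent weight designed to imitate the Hessian was also used in \cite{KSG}. For a preconditioner fixed in advance, the effect of anisotropy is described by Gergelits, Nielsen and Strako\v s \cite{GNS}. They show that for continuous $A$ in the plane the spectrum of $\Delta^{-1}\nabla\cdot(A\nabla)$ is the convex hull of the eigenvalues of all the matrices $A(x)$. This does not determine \eqref{e:DN}, where the weight is fitted to one given $h$.

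Problem \eqref{e:DN} is also an optimal design problem for an isotropic conductor. Such conductors approximate anisotropic ones in the sense of homogenization \cite{MS}, but the solutions then converge only weakly in $H$. The strong distance to a target was studied for bounded contrast in \cite{Tar,Zay}, and the use of thin, highly conducting sets is familiar from \cite{CS}. Rates in the mesh size are known for one-dimensional two-phase design \cite{CCLZ} and for identifying a scalar coefficient which is assumed to exist \cite{Falk}. Closest to our construction is the work of Richter \cite{Ric} and of Briane, Milton and Treibergs \cite{BMT}, from which we take the idea of finding a scalar coefficient by integrating along gradient lines. The latter paper also gives obstructions to exact realizability and notes, in its Remark 2.5, the formal role of a line of infinite conductivity. Our lower bound uses a discrete, quantitative form of the renormalization of DiPerna and Lions \cite{DL}. We have not found either inequality of \eqref{e:main} in the literature.

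Section \ref{s:obs} states the assumptions and identifies the Newton steps which are hard to approximate. The one-step lower bounds are proved in Section \ref{s:lower}. In Section \ref{s:upper} we construct weights of optimal order and draw the consequences for complexity. Section \ref{s:model} treats repeated steps, and Section \ref{s:concl} lists what remains open.

\section{An obstruction to matching Newton's step}\label{s:obs}

Throughout the paper the Hessian at the current iterate has the form
\begin{equation}\label{e:b}
e''(u;v,\varphi)=b(v,\varphi):=\int_\Omega A\nabla v\cdot\nabla\varphi+qv\varphi\,dx.
\end{equation}
The matrix $A$ is symmetric and Lipschitz on $\overline\Omega$, it satisfies $mI\le A\le MI$ with $m>0$, and $0\le q\in L^\infty(\Omega)$. We regard $b$ as fixed and let Newton's step vary in
\[
X=\{h\in C^2(\overline\Omega):\ h=0\text{ on }\partial\Omega\}.
\]
For a quadratic energy, $h$ is the current error $u-\hu$. Each weight is bounded and bounded away from zero, but the bounds may depend on the weight. The $L^2(\Omega)$ norm is written $\|\cdot\|$, and $c,C$ are positive constants which may change from line to line.

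With $w=\kappa g(\lambda)$, $a=\lambda/\kappa$ and $\mu=1/\kappa$, equations \eqref{e:steps} become
\begin{equation}\label{e:w}
\int_\Omega a\nabla w\cdot\nabla\varphi+\mu w\varphi\,dx=b(h,\varphi),\qquad\forall\varphi\in H.
\end{equation}
The functional minimized in \cite{NP} equals $(b(w-h,w-h)-b(h,h))/(2\kappa)$, and $b$ defines a norm equivalent to that of $H$.

\begin{definition}\label{d:obs}
A step $h\in X$ is \emph{obstructed} if there is $\phi\in C_c^\infty(\Omega)$ such that $\Psi=h+\phi$ satisfies
\begin{align}
&\nabla h\cdot\nabla\Psi>0\quad\text{and}\quad\partial_ih\ne0,\ i=1,\dots,d,\qquad\text{on }\supp\phi,\label{e:obs1}\\
&\int_\Omega h\Psi\,dx>0,\qquad b(h,\Psi)<0.\label{e:obs2}
\end{align}
The set of obstructed steps is denoted by $\cO$.
\end{definition}

Outside $\supp\phi$ we have $\nabla h\cdot\nabla\Psi=|\nabla h|^2$. Thus $h$ and $\Psi$ form an acute angle in every inner product $(\cdot,\cdot)_\lambda$, and an obtuse angle in the inner product $b$. The condition on $\partial_ih$ says that, on $\supp\phi$, the gradient of $h$ is not tangent to any face of the grid.

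\begin{proposition}\label{p:dense}
Assume that $A(x_0)$ is not a multiple of the identity for some $x_0\in\Omega$. Then $\cO$ is open and dense in $X$ for the $C^1$ norm, and it contains functions from $C_c^\infty(\Omega)$.
\end{proposition}
\begin{pf}
For fixed $\phi$, conditions \eqref{e:obs1}--\eqref{e:obs2} are open in the $C^1$ norm. To prove density, take $0\ne h_0\in X$ and a small $\eta>0$. Let $\omega_1,\omega_2$ be orthonormal eigenvectors of $A(x_0)$ with eigenvalues $\alpha_1>\alpha_2$. Choose $\xi\in\mR^d$ within distance $\eta$ of $\nabla h_0(x_0)$, such that its Cartesian components and the numbers $\xi^i=\xi\cdot\omega_i$, $i=1,2$, are all nonzero. Fix $\sigma\in(0,1/2]$ such that $\sigma|\xi|$ is less than $\eta$ and less than half the modulus of each Cartesian component of $\xi$.

For $\tau>0$ define smooth functions $\theta_1,\theta_2,\bar h$ on $\mR^d$ by
\[
\theta_i+\sigma\sin\theta_i=\frac{(x-x_0)\cdot\omega_i}{\tau\xi^i},\qquad
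\nabla\bar h=\xi+\sigma\sum_{i=1}^2\xi^i\cos\theta_i\,\omega_i,\qquad \bar h(x_0)=h_0(x_0).
\]
The second formula defines a gradient because $\theta_i$ depends only on $x\cdot\omega_i$. Differentiating the first gives $\tau\nabla\theta_i=\omega_i/(\omega_i\cdot\nabla\bar h)$. Hence $\theta=\theta_1-\theta_2$ satisfies
\begin{equation}\label{e:first}
\nabla\bar h\cdot\nabla\theta=0,\qquad \tau A(x_0)\nabla\bar h\cdot\nabla\theta=\alpha_1-\alpha_2,
\end{equation}
and $\tau\nabla\theta$ is bounded uniformly in $\tau$. As a periodic function of $x\cdot\omega_i$, the function $\cos\theta_i$ has mean $\frac1{2\pi}\int_0^{2\pi}\cos t\,(1+\sigma\cos t)\,dt=\sigma/2$, while $\sin\theta_i$ has mean zero. Therefore $\cos\theta$ converges weakly to $\sigma^2/4$ as $\tau\to0$.

Choose $r$ such that $B(x_0,3r)\subset\Omega$ and $|\nabla h_0-\nabla h_0(x_0)|\le\eta$ on this ball. Let $\chi\in C_c^\infty(B(x_0,2r))$ equal one on $B(x_0,r)$, with $0\le\chi\le1$ and $|\nabla\chi|\le2/r$. Put $h=h_0+\chi(\bar h-h_0)$. Since $|\nabla\bar h-\nabla h_0|\le3\eta$ on $B(x_0,2r)$, we have $\|h-h_0\|_{C^1}\le C\eta$ with $C$ depending only on $d$. In particular, for small $\eta$ we have $b(h,h)\le C$ and $\|h\|\ge\|h_0\|/2$, uniformly in $\tau$.

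Now take $0\le\zeta\in C_c^\infty(B(x_0,r'))$ with $\int\zeta=1$ and $r'<r$, and set $\phi=-\Theta\tau\zeta\sin\theta$. For fixed $\Theta>0$ and $\zeta$, identities \eqref{e:first} give $\nabla h\cdot\nabla\phi=O(\tau)$ and
\[
b(h,\phi)=-\Theta\int_\Omega\zeta\cos\theta\,\big(\alpha_1-\alpha_2+O(r')\big)\,dx+O(\tau).
\]
The constant in $O(r')$ is independent of $\tau,\zeta,\Theta$. We first fix $r'$ so small that
\[
\limsup_{\tau\to0}b(h,\phi)\le-\Theta(\alpha_1-\alpha_2)\sigma^2/8,
\]
then take $\Theta$ large, and finally take $\tau$ small. This gives $b(h,h+\phi)<0$. The other conditions hold because $\phi=O(\tau)$, $\nabla h\cdot\nabla\phi=O(\tau)$, and $|\nabla h-\xi|\le\sigma|\xi|$ on $\supp\phi$. If $h_0\in C_c^\infty(\Omega)$, then also $h\in C_c^\infty(\Omega)$.
\end{pf}

\section{Error analysis}\label{s:lower}

In this section $h\in\cO$ and $\phi,\Psi$ are fixed, and constants may depend on them. They do not depend on the mesh size, the weight or the step size. For the solution $w$ of \eqref{e:w} we write
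\[
v=w-h,\qquad\varepsilon=\|v\|_H,\qquad f=-\nabla\cdot(A\nabla h)+qh,\qquad G=f-\mu w.
\]
Taking $\varphi=w$ in \eqref{e:w} gives $\mu\|w\|\le\|f\|$. Consequently,
\begin{equation}\label{e:G}
\int_\Omega a\nabla w\cdot\nabla\varphi\,dx=\int_\Omega G\varphi\,dx\quad\forall\varphi\in H,\qquad\|G\|\le2\|f\|.
\end{equation}
Since we want to bound $\varepsilon$ from below, we may assume that it is so small that $\int w\Psi>0$. Then
\begin{equation}\label{e:beta}
\int_\Omega G\Psi\,dx\le b(h,\Psi)=:-\beta<0.
\end{equation}
If we could take $\varphi=\Psi$ in \eqref{e:G} and replace $\nabla w$ by $\nabla h$, we would reach a contradiction. The difficulty is that $a$ may be very large exactly where $\nabla v$ is not small.

\subsection{Error analysis: piecewise constant weights}

Let $a\in\Lambda_N^+$ and $\delta=N^{-1/d}$, and let $\Omega'$ be the union of the closed cells which meet $\supp\phi$. We take $\delta$ so small that these cells do not touch $\partial\Omega$, and that $|\partial_ih|\ge c$ for all $i$ on them and on their neighbors. For $L\ge1$ put $a^L=\min(a,L)$. We first show that a small error forces $a^L$ to vary slowly from cell to cell.

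\begin{proposition}\label{p:z}
There is a Lipschitz function $z:\Omega'\to[0,L]$, equal to $L$ on every cell of $\Omega'$ where $a\ge L$, such that
\begin{equation}\label{e:z}
\|z-a^L\|_{L^2(\Omega')}+\delta\|\nabla z\|_{L^2(\Omega')}\le CL(\varepsilon+\delta),
\end{equation}
with $C$ independent of $L$.
\end{proposition}
\begin{pf}
Let $K$ and $K'=K+\delta e_i$ be cells which touch $\Omega'$, where $e_i$ is a coordinate vector, and let $x_K\in K$. Take a Lipschitz function $\psi$ supported in $\overline{K\cup K'}$, with $|\psi|\le C\delta$ and $|\nabla\psi|\le C$, whose integral over the common face is $\delta^d$. Then $\int_K\nabla\psi=\delta^de_i=-\int_{K'}\nabla\psi$, and \eqref{e:G} gives
\begin{equation}\label{e:face}
(a_K-a_{K'})\,\delta^d\,\partial_ih(x_K)=\int G\psi\,dx-\int a\,(\nabla w-\nabla h(x_K))\cdot\nabla\psi\,dx.
\end{equation}
Put $\varrho=|\nabla v|+\delta+\delta|G|$, so that $\|\varrho\|\le C(\varepsilon+\delta)$. For $x\ge0$ the quotient $(y-x)/(1+y)$ increases with $y\ge x$. This fact and \eqref{e:face} yield
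\begin{equation}\label{e:jump}
|a^L_K-a^L_{K'}|\le(1+L)\frac{|a_K-a_{K'}|}{1+\max(a_K,a_{K'})}\le CL\,\delta^{-d}\int_{K\cup K'}\varrho\,dx.
\end{equation}
Let $z$ be continuous and multilinear on each cell, with value at each vertex equal to the maximum of $a^L$ over the cells sharing that vertex. Then $z=L$ on every cell where $a\ge L$. On a cell of $\Omega'$, the quantity $|z-a^L|+\delta|\nabla z|$ is at most $C$ times the sum of the jumps \eqref{e:jump} within the surrounding block of $3^d$ cells. Squaring, using the Cauchy--Schwarz inequality and summing over the cells gives \eqref{e:z}.
\end{pf}

The next step multiplies $\|\nabla v\|$ by $\|\nabla z\|$, and this product is the source of the square root in the final estimate. We set
\[
\cR=(\varepsilon+\delta)^2/\delta,\qquad\text{so that}\quad \cR\ge\varepsilon+\delta.
\]

\begin{proposition}\label{p:renorm}
For all $L\ge1$, with $C$ independent of $L$,
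\begin{align}
\int_\Omega a^L|\nabla h|^2dx&\le\int_\Omega Gh\,dx+CL\cR,\label{e:r1}\\
\int_\Omega a^L\nabla h\cdot\nabla\phi\,dx&\le\int_\Omega G\phi\,dx+CL\cR+\frac CL\Big(1+\int_{\Omega'}(a^L)^2dx\Big).\label{e:r2}
\end{align}
\end{proposition}
\begin{pf}
From \eqref{e:G} with $\varphi=w$ we have
\begin{equation}\label{e:energy}
\int_\Omega a^L|\nabla w|^2dx\le\int_\Omega Gw\,dx.
\end{equation}
Since $|\nabla h|^2\le|\nabla w|^2+2|\nabla h||\nabla v|$, this gives \eqref{e:r1}.

For \eqref{e:r2} we use $\varphi=(1-z/L)\phi$. This function vanishes on the cells where $a\ge L$, so
\begin{equation}\label{e:trunc}
\int_\Omega a^L\nabla w\cdot\nabla\varphi\,dx=\int_\Omega G\varphi\,dx.
\end{equation}
By \eqref{e:z}, we have $\|\nabla\varphi\|\le C(\varepsilon+\delta)/\delta$ and $\|a^L\nabla w-z\nabla h\|_{L^2(\Omega')}\le CL(\varepsilon+\delta)$. Hence, with all integrals taken over $\Omega'$,
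\[
\int z\nabla h\cdot\nabla\varphi\le\int G\varphi+CL\cR\le\int G\phi+\frac CL\Big(1+\int z^2\Big)+CL\cR.
\]
The chain rule $z\nabla z=\nabla(z^2/2)$ and an integration by parts give
\[
\int z\nabla h\cdot\nabla\varphi=\int z\nabla h\cdot\nabla\phi-\frac1L\int z^2\,\nabla h\cdot\nabla\phi+\frac1{2L}\int z^2\,\nabla\cdot(\phi\nabla h).
\]
The last two terms are bounded in modulus by $CL^{-1}\int z^2$. This proves \eqref{e:r2} with $z$ in place of $a^L$. Replacing $z$ by $a^L$ costs at most $CL\cR$, by \eqref{e:z} and the inequality $|z^2-(a^L)^2|\le2L|z-a^L|$.
\end{pf}

\begin{theorem}\label{th:lower}
Let $b$ be as in \eqref{e:b} and let $h\in\cO$. There is $c>0$ such that, for all $N$, all $\lambda\in\Lambda_N^+$ and all $\kappa>0$,
\[
\|\kappa g(\lambda)-h\|_H\ge c\,N^{-1/(2d)}.
\]
\end{theorem}
\begin{pf}
Assume first that $\delta$ is small. Add \eqref{e:r1} and \eqref{e:r2}. The left-hand side is $\int a^L\nabla h\cdot\nabla\Psi\ge0$, so by \eqref{e:beta}
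\begin{equation}\label{e:L}
\beta\le CL\cR+\frac CL\Big(1+\int_{\Omega'}(a^L)^2dx\Big).
\end{equation}
The last term need not be small for any prescribed $L$, so we sum over $L=2,4,\dots,2^J$. With $y=\min(a,2^J)$ we have, pointwise,
\[
\sum_L\frac{(a^L)^2}L=\sum_{L\le y}L+\sum_{L>y}\frac{y^2}L\le4y.
\]
Since $|\nabla h|\ge c$ on $\Omega'$, estimate \eqref{e:r1} gives $\int_{\Omega'}y\le C+C2^J\cR$. The sum of the inequalities \eqref{e:L} therefore yields
\[
J\beta\le C_1+C_12^J\cR,
\]
with $C_1$ independent of $J$. Fix $J\ge2C_1/\beta$. Then $\cR\ge2^{-J}$, that is, $\varepsilon\ge2^{-J/2}\delta^{1/2}-\delta$. This proves the claim for all sufficiently large $N$. For the other values use $\Lambda_N^+\subset\Lambda^+_{k^dN}$ with a fixed large integer $k$.
\end{pf}

\begin{remark}\rm
For fixed $N$ and $\kappa$ a minimizing sequence of weights may degenerate, and \cite[Proposition 2.3]{NP} then considers a weak limit of the gradients. Theorem \ref{th:lower} holds for such limits as well. Along a subsequence the weights tend to some $a\in[0,\infty]^N$, and $G$ converges in $L^2$. Inequality \eqref{e:energy} persists by lower semicontinuity. Identity \eqref{e:trunc} holds because it involves only cells where the limit $a$ is finite. The outer inequality of \eqref{e:jump} follows on dividing \eqref{e:face} by $1+\max(a_K,a_{K'})$ before passing to the limit. Apart from the bound on $\|G\|$, the equation for $w$ was used nowhere else.
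\end{remark}

\subsection{Error analysis: piecewise polynomial weights in the plane}

The computations in \cite{NP} use squares of piecewise linear functions as weights, so it is natural to ask whether a higher degree helps. Let $d=2$ and fix $\sigma_0>0$. A \emph{quasi-uniform mesh of size $\delta$} is a partition of $\Omega$ into convex cells of diameter at most $\delta$ and area at least $\sigma_0\delta^2$. We need thin strips around level lines of $\Psi$ which meet each cell either substantially or not at all.

\begin{proposition}\label{p:strip}
Let $0<\alpha\le1$. There is $c>0$ with the following property. For every quasi-uniform mesh of size $\delta$ and every $t\in\mR$ there is a Lipschitz function $\gamma$, with $\delta\le\gamma\le2\delta$ and $|\nabla\gamma|\le\alpha$, such that the intersection of $Z=\{|\Psi-t|<\gamma\}$ with each cell is empty or contains a disc of radius $c\delta$.
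\end{proposition}
\begin{pf}
Color the cells with $J=J(\sigma_0)$ colors so that distinct cells of the same color are more than $2\delta$ apart. Put $\alpha_j=4^{-j}\alpha$ and $\nu_K(\gamma)=\max_{\overline K}(\gamma-|\Psi-t|)$. Start with $\gamma=\delta$. At stage $j=1,\dots,J$, add to $\gamma$ the function $2\alpha_j(\delta-\dist(\cdot,K))_+$ for each cell $K$ of color $j$ which has $\nu_K(\gamma)>-\alpha_j\delta$. The functions added at one stage have disjoint supports, and $\sum_j2\alpha_j\le\alpha$. Thus the final $\gamma$ satisfies the stated bounds.

If a cell $K$ of color $j$ was not selected, then in the end $\nu_K\le-\alpha_j\delta+\sum_{i>j}2\alpha_i\delta<0$, so $K\cap Z=\emptyset$. If it was selected, then $\nu_K\ge\alpha_J\delta$. Let this maximum be attained at $y$. As $\gamma-|\Psi-t|$ has a bounded Lipschitz constant, $K\cap Z$ contains $y+c(K-y)$ for a fixed small $c$. Finally, $K$ contains a disc of radius $\sigma_0\delta/\pi$, because the inradius of a planar convex set is at least its area divided by its perimeter.
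\end{pf}

\begin{theorem}\label{th:poly}
Let $d=2$, $h\in\cO$, $\sigma_0>0$ and $k\ge0$. There are $c,\delta_0>0$ such that, on every quasi-uniform mesh of size $\delta\le\delta_0$,
\[
\|\kappa g(\lambda)-h\|_H\ge c\,\delta^{1/2}
\]
for all $\kappa>0$ and all weights $\lambda$ which are polynomials of degree at most $k$ on each cell.
\end{theorem}
\begin{pf}
Otherwise there is a sequence of meshes, weights and step sizes with $\delta\to0$ and $\varepsilon^2/\delta\to0$. Since $\mu\le\|f\|/\|w\|$ is bounded, we may assume that $G\to G_*$ in $L^2$. By \eqref{e:beta},
\[
0>\int_\Omega G_*\Psi\,dx=\int_0^\infty\Big(\int_{\{\Psi>t\}}G_*\,dx-\int_{\{\Psi<-t\}}G_*\,dx\Big)dt.
\]
Sard's theorem applies to $C^2$ functions of two variables. Hence, after changing the signs of $h,\phi,w$ if necessary, $\Psi$ has a regular value $t_0>0$ with $\int_{\{\Psi>t_0\}}G_*<0$. The set $\{\Psi=t_0\}$ is compact in $\Omega$ and has measure zero, and $\nabla h\cdot\nabla\Psi>0$ on it. We can therefore fix a compact interval $I\subset(0,\infty)$ around $t_0$, and $\beta_1>0$, with two properties. First, $\nabla h\cdot\nabla\Psi\ge\beta_1$ on $\{\Psi\in I\}$. Second, far enough along the sequence, $\int G\Phi<0$ for every $\Phi$ with values in $[0,1]$ which agrees with the indicator of $\{\Psi>t_0\}$ outside $\{\Psi\in I\}$.

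Let $[t-2\delta,t+2\delta]\subset I$. Apply Proposition \ref{p:strip} with $\alpha\|\nabla h\|_\infty\le\beta_1/2$, and define
\[
\Phi=\tfrac12+\tfrac12\max\big(-1,\min(1,(\Psi-t)/\gamma)\big)\in H.
\]
Its gradient vanishes almost everywhere outside $Z$, and on $Z$ we have $2\gamma\nabla\Phi=\nabla\Psi-\gamma^{-1}(\Psi-t)\nabla\gamma$. Thus $\nabla h\cdot\nabla\Phi\ge\beta_1/(8\delta)$ and $|\nabla\Phi|\le C/\delta$ on $Z$. By \eqref{e:G},
\[
0>\int_\Omega G\Phi\,dx\ge\frac1\delta\int_Za\,\big(\beta_1/8-C|\nabla v|\big)\,dx.
\]
So some cell $K$ satisfies $\int_{K\cap Z}a<C\int_{K\cap Z}a|\nabla v|$. The set $K\cap Z$ contains a disc of radius $c\delta$, and the equivalence of norms on polynomials of degree at most $k$ gives $\sup_Ka\le C\delta^{-2}\int_{K\cap Z}a$. It follows that $\int_K|\nabla v|\ge c\delta^2$, and hence $\int_K|\nabla v|^2\ge c\delta^2$.

On this cell $|\Psi-t|\le C\delta$. By letting $t$ run through $c/\delta$ sufficiently separated values we obtain that many distinct cells. Therefore $\varepsilon^2\ge c\delta$, a contradiction.
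\end{pf}

\section{Construction of weights of optimal order}\label{s:upper}

In this section $q$ is a positive constant and $\kappa=1/q$, so that the zeroth-order terms on the two sides of \eqref{e:w} have the same coefficient. We allow any finite partition of $\Omega$ into open convex cells of diameter at most $\delta\le1$. Constants depend only on $d,m,M,q$ and the Lipschitz constant of $A$.

A scalar weight produces a flux parallel to the gradient, whereas $A\nabla h$ also has a component tangent to the level sets of $h$. We let perfectly conducting level sets carry this component. Between two of them, a correction of the weight transports it along gradient lines to the upper one. The levels must be close enough for the corrected weight to stay positive. Away from critical points the required spacing is independent of $\delta$, so the layers of conducting cells cost only $O(\delta)$ in the squared error.

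\subsection{Weights via transport between level sets}

Extend $h\in X$ to a $C^2$ function on $\mR^d$ with comparable norm and with support in a fixed ball. By linearity we may assume $|\nabla h|\le1$ and $|D^2h|\le1$, the latter in the operator norm. Extend $A$ by composing it with the projection onto $\overline\Omega$. Let $h_*$ and $A_*$ be the convolutions of $h$ and $A$ with a standard even mollifier of radius $\delta^{1/2}$. Then $mI\le A_*\le MI$ and
\begin{equation}\label{e:moll}
\begin{aligned}
&|h_*-h|\le\delta/2,\quad|\nabla h_*-\nabla h|\le\delta^{1/2},\quad|D^2h_*|\le1,\quad|D^3h_*|\le C\delta^{-1/2},\\
&|A_*-A|\le C\delta^{1/2},\quad|DA_*|\le C,\quad|D^2A_*|\le C\delta^{-1/2}.
\end{aligned}
\end{equation}
The function $p=|\nabla h_*|\le1$ is $1$-Lipschitz. We split the flux as
\begin{equation}\label{e:split}
A_*\nabla h_*=a_0\nabla h_*+s,\qquad a_0=p^{-2}A_*\nabla h_*\cdot\nabla h_*\in[m,M],
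\end{equation}
with $a_0=m$ where $p=0$. Then $s\cdot\nabla h_*=0$ and $|s|\le Cp$. The field $s$ is linear in $A_*$, and is smooth and homogeneous of degree one in $\nabla h_*\ne0$. Hence $|Ds|\le C$ and $|D^2s|\le C\delta^{-1/2}$ wherever $p\ge\delta^{1/2}$.

Let $0<\eta\le1/40$ be a parameter; constants are independent of it until it is fixed below. Put $r_0=4(\delta/\eta)^{1/2}\ge25\delta^{1/2}$. Vitali's covering lemma gives finitely many balls $B_j=B(x_j,r_j/20)$, $j\ge1$, with $r_j=p(x_j)\ge r_0$, such that the concentric balls $\frac1{10}B_j$ are disjoint and the balls $\frac12B_j$ cover the compact set $\{p\ge r_0\}$. The family may be empty. Since
\begin{equation}\label{e:p}
r_j/2\le p\le3r_j/2\qquad\text{on }10B_j,
\end{equation}
intersecting balls $10B_j$ have comparable radii, and each point lies in at most $C$ of them. Also $\sum_{j\ge1}r_j^d\le C$. Choose $0\le\chi_j\in C_c^\infty(B_j)$ with $|D^i\chi_j|\le Cr_j^{-i}$ for $i\le2$, such that $\sum_j\chi_j\le1$ with equality on $\{p\ge r_0\}$. The fields $s_j=\chi_js$ satisfy
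\begin{equation}\label{e:sj}
s_j\cdot\nabla h_*=0,\qquad|Ds_j|\le C,\qquad|D^2s_j|\le C\delta^{-1/2}.
\end{equation}

Let $\ell_j$ be the integer power of two with $\eta r_j^2/2<\ell_j\le\eta r_j^2$. Note that $\ell_j>8\delta$. Define
\[
\Sigma_j=\{x\in3B_j:\ h_*(x)\in\ell_j\mZ\},\qquad V=\{\varphi\in H:\ \nabla\varphi=0\text{ a.e. in }S\},
\]
where $S$ is the union of the cells whose closures meet some $\Sigma_j$. We extend functions in $V$ by zero to $\mR^d$. Each of them is then constant near every point of $\Sigma_j$, because its gradient vanishes almost everywhere near that point.

\begin{proposition}\label{p:transport}
For each $j\ge1$ there is a function $a_j$, vanishing outside $2B_j$ and smooth near every point not in $\Sigma_j$, such that $|a_j|\le C\eta$ and $|\nabla a_j|\le C\delta^{-1/2}$ off $\Sigma_j$, and
\begin{equation}\label{e:aj}
\int_{\mR^d}(s_j-a_j\nabla h_*)\cdot\nabla\varphi\,dx=0,\qquad\forall\varphi\in V.
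\end{equation}
\end{proposition}
\begin{pf}
Let $F_\tau$ be the flow of $Y=\nabla h_*/p^2$, so that $h_*(F_\tau x)=h_*(x)+\tau$. On $10B_j$ we have $|Y|\le2/r_j$ and $|DY|\le C/r_j^2$. Hence, for $x\in3B_j$ and $|\tau|\le r_j^2/40$,
\begin{equation}\label{e:flow}
|F_\tau x-x|\le r_j/20,\qquad|DF_\tau(x)|\le C.
\end{equation}
Put $P=p^{-2}\nabla\cdot s_j$ and $Q=p^{-2}\Delta h_*$. By \eqref{e:moll}, \eqref{e:p} and \eqref{e:sj}, on $10B_j$ we have $|P|+|Q|\le Cr_j^{-2}$ and $|\nabla P|+|\nabla Q|\le Cr_j^{-2}\delta^{-1/2}$. On each slab $Z=\{x\in3B_j:\ t<h_*(x)<t+\ell_j\}$, $t\in\ell_j\mZ$, define
\[
a_j(x)=\int_0^{h_*(x)-t}P(F_{-\tau}x)\exp\Big(-\int_0^\tau Q(F_{-\tau'}x)\,d\tau'\Big)d\tau,
\]
and set $a_j=0$ elsewhere. By \eqref{e:flow}, this function vanishes outside $2B_j$. The interval of integration has length at most $\eta r_j^2$. So $|a_j|\le C\eta$, and differentiation gives $|\nabla a_j|\le C/r_j+C\delta^{-1/2}\le C\delta^{-1/2}$.

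In $Z$ the function $a_j$ solves $Y\cdot\nabla a_j+Qa_j=P$. This says that $W=s_j-a_j\nabla h_*$ is divergence free in $Z$. The field $W$ is smooth up to both faces of $Z$ and vanishes outside $2B_j$. Its normal component vanishes on the lower face $\{h_*=t\}$.

We claim that $\varphi\in V$ takes a single value $\varphi_0$ on the part of the upper face which lies in $2B_j$. Let $t'=t+\ell_j$, and join two points of this part by a segment. Its length is at most $r_j/5$, so $|h_*-t'|\le r_j^2/200$ on it. By \eqref{e:flow}, the map $x\mapsto F_{t'-h_*(x)}x$ sends the segment to a path in $\Sigma_j$ with the same endpoints. Since $\varphi$ is locally constant along this path, the claim follows.

The divergence theorem for $(\varphi-\varphi_0)W$ now gives $\int_ZW\cdot\nabla\varphi=0$. Summing over the slabs proves \eqref{e:aj}.
\end{pf}

We now fix $\eta$ so small that $\sum_{j\ge1}|a_j|\le m/2$, which is possible by the bounded overlap of the balls.

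\begin{corollary}\label{c:weight}
There is a function $a\ge m/2$ on the cells outside $S$, constant on each of them, such that
\begin{equation}\label{e:cons}
\Big|\int_\Omega A\nabla h\cdot\nabla\varphi\,dx-\int_{\Omega\setminus S}a\nabla h\cdot\nabla\varphi\,dx\Big|\le C\delta^{1/2}\|\varphi\|_H,\qquad\forall\varphi\in V.
\end{equation}
Moreover, $a\le2M$.
\end{corollary}
\begin{pf}
Let $\bar a=a_0+\sum_{j\ge1}a_j\in[m/2,2M]$. By \eqref{e:split} and \eqref{e:aj},
\[
\int_\Omega(A_*\nabla h_*-\bar a\nabla h_*)\cdot\nabla\varphi\,dx=\int_\Omega\Big(1-\sum_j\chi_j\Big)s\cdot\nabla\varphi\,dx.
\]
The field on the right is bounded by $Cr_0\le C\delta^{1/2}$. On each cell $K$ outside $S$, let $a$ be the value of $\bar a$ at one point of $K$. The cell is convex and meets no $\Sigma_j$, so the oscillation of $\sum_{j\ge1}a_j$ on it is at most $C\delta^{1/2}$. The formula for $a_0$ gives $p(x)|a_0(x)-a_0(y)|\le C|x-y|$. Hence $|(a-\bar a)\nabla h_*|\le C\delta^{1/2}$ on $K$. It remains to replace $A_*,h_*$ by $A,h$, using \eqref{e:moll}.
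\end{pf}

\subsection{The corresponding gradients}

As the weight on $S$ tends to infinity, the gradient step is forced into $V$. We therefore need to know that $h$ is close to $V$.

\begin{proposition}\label{p:flat}
There is $h^\flat\in V$ with $\|h^\flat-h\|_H\le C\delta^{1/2}$.
\end{proposition}
\begin{pf}
Let $\vartheta$ be the $1$-Lipschitz function with $\vartheta(\tau)=\tau$ for $|\tau|\le2\delta$ and $\vartheta(\tau)=0$ for $|\tau|\ge4\delta$. Let $\zeta_j$ take values in $[0,1]$, equal one on $4B_j$, vanish outside $5B_j$, and have Lipschitz constant $20/r_j\le\delta^{-1/2}$. The $\ell_j$ are powers of two, so distinct points of $T=\bigcup_j\ell_j\mZ$ are more than $8\delta$ apart. For $t\in T$ put $\zeta^t=\max\{\zeta_j:\ t\in\ell_j\mZ\}$, and define
\[
h^\flat=h-\sum_{t\in T}\zeta^t\,\vartheta(h-t).
\]
The terms of the sum have disjoint supports. They all vanish where $h=0$, so $h^\flat\in H$. Suppose that the closure of a cell $K$ meets $\Sigma_j$ at a point where $h_*=t$. Then $K\subset4B_j$ and $|h-t|\le2\delta$ on $K$, so $h^\flat=t$ on $K$. Thus $h^\flat\in V$.

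We have $|h^\flat-h|\le2\delta$ and, almost everywhere,
\[
|\nabla(h^\flat-h)|\le2\delta^{1/2}+|\nabla h|\,\mathbf 1_{\bigcup_jE_j},\qquad
E_j=\{x\in5B_j:\ \dist(h(x),\ell_j\mZ)\le4\delta\}.
\]
On $5B_j$ we have $|\nabla h-\nabla h_*(x_j)|\le r_j/2$. So along each chord of $5B_j$ in the direction of $\nabla h_*(x_j)$, the function $h$ increases with slope at least $r_j/2$, and by at most $r_j^2$ in total. Such a chord meets $E_j$ in at most $2/\eta+2$ intervals, each of length at most $16\delta/r_j$. Therefore $|E_j|\le C\delta r_j^{d-2}$, and
\[
\sum_j\int_{E_j}|\nabla h|^2dx\le C\delta\sum_{j\ge1}r_j^d\le C\delta.
\]
This proves the estimate.
\end{pf}

\begin{theorem}\label{th:upper}
Let $b$ be as in \eqref{e:b} with $q$ a positive constant, and let $\kappa=1/q$. For every $h\in X$ and every finite partition of $\Omega$ into convex cells of diameter at most $\delta$, there is a positive weight $\lambda$, constant on each cell, such that
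\[
\|\kappa g(\lambda)-h\|_H\le C\delta^{1/2}\|h\|_{C^2}.
\]
In particular, $D_N(h)\le CN^{-1/(2d)}\|h\|_{C^2}$.
\end{theorem}
\begin{pf}
If $h=0$ or $\delta>1$, take $\lambda=1$. Otherwise normalize $h$ as above. Extend the function $a$ of Corollary \ref{c:weight} by a constant $R\ge m$ on $S$. Let $b_R$ be the resulting form on the left of \eqref{e:w}, and let $w_R$ be the solution. The forms $b_R$ are uniformly coercive, and on $V$ they coincide with one form $b_\infty$.

From $b_R(w_R,w_R)=b(h,w_R)$ we see that $w_R$ is bounded in $H$ and that $\int_S|\nabla w_R|^2\le C/R$. So as $R\to\infty$, $w_R$ converges weakly to the unique $w_\infty\in V$ with $b_\infty(w_\infty,\varphi)=b(h,\varphi)$ for all $\varphi\in V$. The convergence is strong, because
\[
b_R(w_R-w_\infty,w_R-w_\infty)=b(h,w_R-w_\infty)\to0.
\]
For $\varphi=w_\infty-h^\flat\in V$, estimate \eqref{e:cons} and Proposition \ref{p:flat} give
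\[
c\|\varphi\|_H^2\le b_\infty(\varphi,\varphi)=b(h,\varphi)-b_\infty(h^\flat,\varphi)\le C\delta^{1/2}\|\varphi\|_H.
\]
Hence $\|w_\infty-h\|_H\le C\delta^{1/2}$. A sufficiently large finite $R$ gives the required weight $\lambda=\kappa a$.
\end{pf}

\subsection{Complexity analysis}

We can now say what it costs to remove the projection from \eqref{e:NP}.

\begin{corollary}\label{c:cost}
Let $e$ be a quadratic energy with Hessian \eqref{e:b}, where $q$ is a positive constant. Let $h\in\cO$ and $u=\hu+th$ with $0<t\le1$. There are $c,C>0$, independent of $t$ and $N$, such that
\[
c\,tN^{-1/(2d)}\le\inf_{\lambda\in\Lambda_N^+}\|u-\kappa g(\lambda)-\hu\|_H\le C\,tN^{-1/(2d)},
\]
both for $\kappa=1/q$ and when $\kappa$ is optimized too. Consequently, an estimate $\|\widetilde u-\hu\|_H=O(\|u-\hu\|_H^2)$ as $t\to0$ is attainable with $N=N(t)$ cells if and only if $\liminf_{t\to0}t^{2d}N(t)>0$.
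\end{corollary}
\begin{pf}
Newton's step at $u$ is $th$, and $g(\lambda)$ depends linearly on it. Apply Theorems \ref{th:lower} and \ref{th:upper}.
\end{pf}

For comparison, C\'ea's lemma shows that the Galerkin approximation of Newton's step by multilinear elements on the same grid has error $O(tN^{-1/d})$. It achieves the quadratic estimate with $O(t^{-d})$ unknowns in a linear problem. The optimized gradient step needs of the order of $t^{-2d}$ unknowns in a nonlinear problem.

\section{A model problem and convergence of the iterations}\label{s:model}

Finally, we keep $N$ fixed and let the number of steps grow. Consider $e(u)=\frac12b(u,u)$, so that $\hu=0$. Here $q>0$ is constant, and $A$ is a constant matrix with smallest eigenvalue $m$ and largest eigenvalue $M>m$. We allow every iteration of the form
\begin{equation}\label{e:iter}
u_k=u_{k-1}-\kappa_kg(\lambda_k),\qquad\lambda_k\in\Lambda_N^+,\quad\kappa_k>0,
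\end{equation}
with the gradient evaluated at $u_{k-1}$. The weights and step sizes may be planned jointly, with full knowledge of $u_0$. Put
\[
\rho=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m},\qquad
E_{n,N}=\sup_{u_0\in X,\ \|u_0\|_{C^2}\le1}\ \inf_{(\lambda_k,\kappa_k)_{k\le n}}\|u_n\|_H.
\]
For one constant weight, the rate $\rho$ is what the spectrum found in \cite{GNS} and the classical Chebyshev argument \cite{NY} lead one to expect. With changing weights the iteration operators do not commute. However, inside each cell the corresponding differential operators do, and this allows us to localize that argument.

\begin{proposition}\label{p:local}
Let $K\subset\Omega$ be an open cube of side $\ell\le1$, and let $n\ge1$. There are $R\in[1,Cn^{5/2}/\ell]$ and $U\in C_c^\infty(K)$, with $\|U\|_{C^i}\le C_iR^i$ for all $i$, with the following property. If $u_0=U$ on $K$ and the weights $\lambda_1,\dots,\lambda_n$ are constant on $K$, then
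\[
\|\nabla u_n\|_{L^2(K)}\ge c\,R\,\ell^{d/2}n^{-1/2}\rho^n.
\]
The constants $c,C,C_i$ are independent of $K$, $n$, the weights and the step sizes.
\end{proposition}
\begin{pf}
Let $t_0,\dots,t_n$ be the extremal points of the Chebyshev polynomial of degree $n$ on $[m,M]$. Choose unit vectors $\omega_j$ with $A\omega_j\cdot\omega_j=t_j$. Put $l=\ell/(2\lceil(n+1)^{1/d}\rceil)$ and $R=n^2/l$. The cube $K$ contains $n+1$ disjoint cubes of side $2l$; let $K_0,\dots,K_n$ be the concentric cubes of side $l$. Using cutoff functions, choose $U$ with the stated bounds and with $U=\sin(R\omega_j\cdot x)$ on $K_j$.

On $K$, let $P_k=-a_k\Delta+\mu_k$, where $a_k=\lambda_k/\kappa_k$ and $\mu_k=1/\kappa_k$, and let $\mathcal L=-\nabla\cdot(A\nabla)+q$. By \eqref{e:w}, $P_ku_k=(P_k-\mathcal L)u_{k-1}$ in the sense of distributions on $K$. All these operators have constant coefficients. Hence on $K_j$
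\begin{equation}\label{e:prod}
P_1\cdots P_nu_n=\prod_{k=1}^n(P_k-\mathcal L)\,u_0=\Pi\,\pi(t_j)\sin(R\omega_j\cdot x),
\end{equation}
where
\[
\Pi=\prod_{k=1}^n(a_kR^2+\mu_k),\qquad\pi(t)=\prod_{k=1}^n\Big(1-\frac{tR^2+q}{a_kR^2+\mu_k}\Big).
\]
The polynomial $\pi$ has degree $n$ and equals one at $t=-\tau$, where $\tau=q/R^2\le q/n$. By Lagrange interpolation at the points $t_j$, there is $j$ with
\[
|\pi(t_j)|\ge T_n\Big(\frac{M+m+2\tau}{M-m}\Big)^{-1}
\ge\Big(\frac{M-m}{(\sqrt{M+\tau}+\sqrt{m+\tau})^2}\Big)^n\ge e^{-q/m}\rho^n,
\]
where $T_n$ is the Chebyshev polynomial on $[-1,1]$. We fix this $j$.

We use a cutoff function of Ehrenpreis type \cite[Section 1.4]{Hor}. Convolving the indicator of $\frac34K_j$ with $2n$ mollifiers of radius $l/(32n)$ gives $\chi\in C_c^\infty(K_j)$ such that $0\le\chi\le1$, $\chi=1$ on $\frac12K_j$, and
\[
|\partial^\alpha\chi|\le(Cn/l)^{|\alpha|}=(CR/n)^{|\alpha|},\qquad|\alpha|\le2n.
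\]
Conjugating $P_k$ by $e^{iR\omega_j\cdot x}$ gives $a_kR^2+\mu_k-2ia_kR\,\omega_j\cdot\nabla-a_k\Delta$. Expanding the product of these operators, we find for $\psi=\chi\cos(R\omega_j\cdot x)$ that
\[
|P_1\cdots P_n\psi|\le\Pi\,(1+C/n)^{2n}\le C\Pi.
\]
Differentiate \eqref{e:prod} in the direction $\omega_j$ and test with $\psi$. Since $Rl\ge1$, we have $\int\chi\cos^2(R\omega_j\cdot x)\,dx\ge cl^d$, and so
\[
c\,\Pi\,|\pi(t_j)|\,R\,l^d\le C\,\Pi\,l^{d/2}\|\nabla u_n\|_{L^2(K_j)}.
\]
The claim follows because $l^d\ge c\,\ell^d/n$.
\end{pf}

\begin{theorem}\label{th:many}
For the model problem there are $c,C>0$ such that, for all $n\ge1$ and all $N$,
\begin{equation}\label{e:many}
c\,n^{-3}N^{-1/d}\rho^n\le E_{n,N}\le C\,N^{-1/(2d)}\rho^n.
\end{equation}
Moreover, there is $u_0\in C_c^\infty(\Omega)$ such that, for every $N$, every iteration \eqref{e:iter} starting from $u_0$ satisfies $\liminf_{n\to\infty}\|u_n\|_H^{1/n}\ge\rho$.
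\end{theorem}
\begin{pf}
Apply Proposition \ref{p:local} in each cell, with $\ell=N^{-1/d}$, and let $u_0$ be the sum of the functions $U$. The number $R$ is the same in all cells. Then $\|u_0\|_{C^2}\le CR^2$ and $\|u_n\|_H\ge cRn^{-1/2}\rho^n$, which gives the lower bound.

For the upper bound, make the first step according to Theorem \ref{th:upper}, and then use the constant weight $\lambda=m/q$. For this weight the map $u\mapsto g(\lambda)$ is self-adjoint in $(\cdot,\cdot)_\lambda$, with spectrum in $[q,qM/m]$. Take as step sizes the reciprocals of the zeros of the Chebyshev polynomial of degree $n-1$ on this interval. These steps multiply the corresponding norm of the error by at most $2\rho^{n-1}$.

For the last assertion, let $x_*\in\Omega$ have irrational coordinates, so that it is interior to a cell of every grid. Choose disjoint cubes $K^{(n)}$ of side $cn^{-2}$ which lie in a compact subset of $\Omega$ and converge to $x_*$. Let $U_n$ be given by Proposition \ref{p:local} for $K^{(n)}$ and $n$. For each $i$ the norms $\|U_n\|_{C^i}$ grow polynomially in $n$, so $u_0=\sum_ne^{-\sqrt n}U_n$ belongs to $C_c^\infty(\Omega)$. Given $N$, the cube $K^{(n)}$ lies in one cell for all large $n$. By linearity, $\|u_n\|_H\ge c\,e^{-\sqrt n}n^{-d-1/2}\rho^n$ for these $n$.
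\end{pf}

\begin{remark}\rm
By \eqref{e:many}, the inequality $E_{n,N}\le\mathtt{err}$ requires
\[
n\log(1/\rho)+3\log n\ge\log(1/\mathtt{err})-d^{-1}\log N-C.
\]
With one constant weight, $n\log(1/\rho)\ge\log(1/\mathtt{err})+C$ suffices. Thus, in the worst case and for small tolerances, $N$ weights save at most $O(\log N+\log\log(1/\mathtt{err}))$ iterations over the Chebyshev method.
\end{remark}

\section{Conclusions}\label{s:concl}

For an anisotropic Hessian with a positive constant zeroth-order coefficient, an optimized scalar weight on a uniform grid approximates every $C^2$ Newton step to within the square root of the mesh size. On a $C^1$-open and dense set of steps this order cannot be improved. It equals $N^{-1/4}$ in two dimensions and $N^{-1/6}$ in three, and it fixes the number of weights needed to remove the projection from \eqref{e:NP}. For fixed $N$, the model problem shows that no rule for choosing positive weights and step sizes makes the method superlinear for all smooth data. These results rest on anisotropy, so they do not apply to the one-dimensional experiments of \cite{NP}.

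Several questions remain open. The exponent $1/(2d)$ is proved sharp only for one step; for several jointly planned steps, \eqref{e:many} leaves a gap between $1/(2d)$ and $1/d$. For $d\ge3$ our one-step lower bound uses both the constancy of the weight on the cells and the transversality of their faces to $\nabla h$. We do not know whether a higher degree, or a mesh aligned with $\nabla h$, does better there. Graded meshes are not covered by the one-step lower bounds in any dimension. Finally, we have not proved an upper bound for variable $q$, which the inner product \eqref{e:steps} has no direct means of matching.

\end{document}
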